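\documentclass[letterpaper,9pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Short Proof of the Feasibility of the Refined Schur Method
for Pole Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The refined Schur method of Guo, Qian, Cai and Xu \cite{GQCX} builds the real
Schur form of a closed-loop system matrix column by column. For a controllable
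system whose input matrix has full column rank, their two theorems show that the
construction can always be continued: by a real pole if one column is still
free, and by a complex conjugate pair if two are. We give a short common proof
of both theorems. It compares the dimension of a subspace with that of its
preimage, and obtains one vector that serves for real and non-real poles alike.
As a by-product, we determine the geometric multiplicity that the method gives
to a repeated real pole.
\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{S}{tate} feedback alters the dynamics of a linear system by moving
its eigenvalues. Consider
\[
\dot x(t)=Ax(t)+Bu(t),
\]
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Given a self-conjugate list
$\mathfrak L$ of $n$ complex numbers, the {\bf State-Feedback Pole Assignment
Problem (SFPA)} asks for $F\in\R^{m\times n}$ such that $A_c=A+BF$ has spectrum
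$\mathfrak L$. By Wonham's theorem \cite{Wonh}, every such list can be assigned
exactly when $(A,B)$ is controllable. {\em Throughout, $(A,B)$ is controllable
and $B$ has full column rank.}

In the robust version of the problem, the freedom left in $F$ is spent on making
the poles insensitive to perturbations. The methods of \cite{KNV,Tits} work on
the eigenvector matrix of $A_c$. Those of \cite{Chu,GCQX} instead reduce the
departure from normality while computing a Schur form of $A_c$ one or two columns
at a time. Guo, Qian, Cai and Xu \cite{GQCX} refined the latter approach for
repeated poles, and Guo \cite{Guo} treated descriptor systems.

A columnwise method has to be protected against breakdown: whatever columns have
been chosen, suitable further ones must exist. This is the content of Theorems~1
(real poles) and~2 (non-real poles) of \cite{GQCX}. The first is proved there by
an induction that expresses each $A^lB$ through the computed columns. The second
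needs that argument again, and then a case distinction on a nullity. Its harder
case takes four auxiliary block matrices, the nonsingularity of one of them, and
another induction. One could also deflate the computed columns and apply Wonham's
theorem to the smaller system, but the difficulty would then be hidden in that
theorem.

In this paper both theorems are proved at once, from the definition of
controllability and the rank--nullity theorem. Let $\cV$ be spanned by the
computed columns and those of $B$. Unless $\cV$ is the whole space, a dimension
count gives a vector $z\notin\cV$ with $(A-\lambda I_n)z\in\cV$. Such a vector is
nonzero, and for non-real $\lambda$ it cannot be a multiple of a real vector.
These are the two properties that the method needs. Both inductions and the
auxiliary matrices disappear. For a non-real pole we state explicitly that two
columns must be free. This condition is tacit in \cite{GQCX}, is necessary, and
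holds whenever a conjugate pair remains to be assigned.

The ingredients are classical. The computed columns span a controlled invariant
subspace in the sense of \cite{BM,Wonh}. That a construction can only get stuck at
an invariant subspace containing the range of $B$ is the idea of Hautus's proof of
Heymann's lemma \cite{Hau2}, and it also underlies the inductions in \cite{GQCX}.
From \cite{GQCX} we keep the row rank computation, condensed into one matrix
identity, and the idea of separating real and imaginary parts. What shortens the
proof is choosing $z$ outside $\cV$ at the outset. Among related results, Eising
\cite{Eis} gave a direct algorithmic proof of Wonham's theorem, and Padula,
Ferrante and Ntogramatzidis \cite{PFN} showed that the dimension spanned by all
assignable eigenvectors for a given number of distinct poles does not depend on
their values. Our Corollary~\ref{cor} contains a rank formula of the same kind.

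Section~\ref{sec2} fixes the notation. The theorem and its proof are in
Section~\ref{sec3}. Section~\ref{sec4} gives two small examples, and
Section~\ref{sec5} concludes.

\section{Preliminaries and Notations}\label{sec2}

We write $\cR(M)$ and $\cN(M)$ for the range and the null space of a matrix $M$,
both taken over $\CC$. Nothing is lost when $M$ is real, since a basis of its real
null space is also a basis of $\cN(M)$. The range of a real matrix contains the
real and imaginary parts of each of its vectors. Empty matrices are allowed.

Let $B=Q_1R$, where $[\,Q_1\ \ Q_2\,]$ is real orthogonal and $R\in\R^{m\times m}$
is nonsingular. Thus $\cN(Q_2^\top)=\cR(B)$. The method of \cite{GQCX} maintains
$X_k\in\R^{n\times k}$ and an upper quasi-triangular $T_k\in\R^{k\times k}$, whose
eigenvalues are the poles assigned so far, subject to
\begin{equation}\label{partial}
X_k^\top X_k=I_k,\qquad Q_2^\top(AX_k-X_kT_k)=0 .
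\end{equation}
When $k=n$, the feedback $F=R^{-1}Q_1^\top(X_nT_nX_n^\top-A)$ gives
$A_c=X_nT_nX_n^\top$.

For $\lambda\in\CC$, put $A_\lambda=A-\lambda I_n$. Controllability, that is,
$\rank[\,B\ \ AB\ \cdots\ A^{n-1}B\,]=n$, is used only in the following form.
\begin{itemize}
\item[(C)] {\em No proper subspace of $\CC^n$ contains $\cR(B)$ and is invariant
under $A_\lambda$.}
\end{itemize}
Indeed, such a subspace would be invariant under $A$, and so would contain the
columns of every $A^lB$. Applied to the invariant subspace
$\cR(A_\lambda)+\cR(B)$, (C) shows that this subspace is $\CC^n$. Multiplying by
$Q_2^\top$, we recover the familiar fact \cite{Hau1} that {\em $Q_2^\top A_\lambda$
has full row rank}.

\section{Feasibility of the refined Schur method}\label{sec3}

We first recall from \cite{GCQX,GQCX} what one step of the method requires, and
then prove that the requirement is always met.

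\subsection{Assigning the next pole}\label{sec3.1}

Suppose that \eqref{partial} holds and that $\lambda$ is the next pole. New
columns are formed from a vector
$\left[\begin{smallmatrix}z\\w\end{smallmatrix}\right]$, with $z\in\CC^n$ and
$w\in\CC^k$, in the null space of the $(n-m+k)\times(n+k)$ matrix
\begin{equation}\label{M}
M=\begin{bmatrix}Q_2^\top A_\lambda&-Q_2^\top X_k\\ X_k^\top&0\end{bmatrix}.
\end{equation}

\subsubsection{$\lambda$ is real}
We need $z\neq0$. The null vector can then be taken real with $\|z\|_2=1$, and
\eqref{partial} is inherited by
\[
X_{k+1}=\begin{bmatrix}X_k&z\end{bmatrix},\qquad
T_{k+1}=\begin{bmatrix}T_k&w\\0&\lambda\end{bmatrix}.
\]

\subsubsection{$\lambda$ is non-real}
We need $\re z$ and $\im z$ to be linearly independent. Multiplying the null vector
by a scalar of modulus one makes $z^\top z$ real, and hence makes $\re z$ and
$\im z$ orthogonal. With $\Delta=\diag(\|\re z\|_2,\|\im z\|_2)$ and
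$D=\left[\begin{smallmatrix}\re\lambda&\im\lambda\\
-\im\lambda&\re\lambda\end{smallmatrix}\right]$, \eqref{partial} is inherited by
\begin{align*}
X_{k+2}&=\begin{bmatrix}X_k&[\,\re z\ \ \im z\,]\Delta^{-1}\end{bmatrix},\\
T_{k+2}&=\begin{bmatrix}T_k&[\,\re w\ \ \im w\,]\Delta^{-1}\\
0&\Delta D\Delta^{-1}\end{bmatrix}.
\end{align*}

\subsection{Theoretical support}\label{sec3.2}

The following theorem supplies the required vector in both cases.

\begin{theorem}\label{main}
Let $(A,B)$ be controllable with $\rank B=m$, let real matrices $X_k,T_k$ satisfy
\eqref{partial} with $0\le k<n$, and let $\lambda\in\CC$. Let the columns of
$S=\left[\begin{smallmatrix}S_1\\S_2\end{smallmatrix}\right]$, where $S_1$ has $n$
rows, be a basis of the null space of $M$ in \eqref{M}. Then
\begin{enumerate}
\item[{\em(a)}] $\dim\cR(S)=m$;
\item[{\em(b)}] $S_1\ne0$;
\item[{\em(c)}] if $\lambda\notin\R$ and $k\le n-2$, there is
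$\left[\begin{smallmatrix}z\\w\end{smallmatrix}\right]\in\cR(S)$, with
$z\in\CC^n$, such that $\re z$ and $\im z$ are linearly independent.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By \eqref{partial},
\[
M\begin{bmatrix}I_n&X_k\\0&T_k-\lambda I_k\end{bmatrix}
=\begin{bmatrix}Q_2^\top A_\lambda&0\\X_k^\top&I_k\end{bmatrix}.
\]
The right-hand side has full row rank, hence so has $M$. This is (a).

For (b) and (c), set
\[
\cV=\cR(X_k)+\cR(B),\qquad \cU=\{x\in\CC^n:A_\lambda x\in\cV\}.
\]
Since $\cN(Q_2^\top)=\cR(B)$, we read off from \eqref{partial} and \eqref{M},
respectively, that
\begin{equation}\label{key}
\cR(X_k)\subseteq\cU\cap\cV,\qquad \cR(S_1)=\cU\cap\cN(X_k^\top).
\end{equation}
If $\cV=\CC^n$, then $\cR(S_1)=\cN(X_k^\top)$ has a real basis
$y_1,\dots,y_{n-k}$. Take $y_1$ for (b) and $y_1+iy_2$ for (c).

Otherwise $\cV$ is not $A_\lambda$-invariant, by (C), so $\cU\ne\cV$. But
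$\dim\cU\ge\dim\cV$, because $\cU$ is the kernel of a linear map
$\CC^n\to\CC^n/\cV$. Hence there is $x\in\cU\setminus\cV$. By \eqref{key},
\[
z=x-X_kX_k^\top x\in\cR(S_1)\setminus\cV ,
\]
which proves (b). If $\re z$ and $\im z$ were linearly dependent, we could rescale
$z$ to be real. Taking the imaginary part of $A_\lambda z\in\cV$ would then give
$(\im\lambda)z\in\cV$, which is false for $\lambda\notin\R$. This proves (c).
\end{IEEEproof}

\medskip

In the notation of \cite{GQCX}, Theorem~1 there is (a) and (b) with $\lambda$ real
and $k=r+q$, and Theorem~2 there is (a)--(c) with $\lambda$ non-real and $k=r+2q$.
We have assumed nothing about the eigenvalues of $T_k$ or about the rule by which
$X_k$ was selected.

One point in the printed statement of \cite[Theorem~2]{GQCX} needs care. It asks
only for $r+2q<n$, whereas the final rank inequality in its proof uses $r+2q+1<n$.
The latter condition cannot be dropped from (c). If $k=n-1$, then $\cN(X_k^\top)$
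is spanned by one real vector, so $\re z$ and $\im z$ are dependent for every
$z\in\cR(S_1)$. The method never meets this case, since an unassigned conjugate
pair leaves two columns free. Thus (c) covers every $k$ for which its conclusion
can hold.

Starting from $k=0$, Theorem~\ref{main} and Subsection~\ref{sec3.1} assign any
self-conjugate list. The solvability of the {\bf SFPA} is therefore a consequence
of the argument, and has not been used in it.

\subsection{Geometric multiplicity of a repeated real pole}\label{sec3.3}

This subsection is not needed for Theorem~\ref{main}. Suppose that a real pole
$\lambda$ of multiplicity $a$ is first assigned after $k$ columns have been
computed, so that it is not an eigenvalue of $T_k$. The method of \cite{GQCX} then
takes $\lambda I_{n_1}$, with $n_1=\min\{a,\rank S_1\}$, as the next diagonal block.
For $k=0$ the resulting geometric multiplicity is $\min\{a,m\}$. For $k>0$ the same
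value was observed on random examples in \cite[Section~IV]{GQCX}, but was not
proved. The exact value follows from \eqref{key}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main},
\[
\rank S_1=\rho:=\rank\begin{bmatrix}X_k&B\end{bmatrix}-k
\]
for every $\lambda\in\CC$. A real pole assigned as just described has geometric
multiplicity $\min\{a,\rho\}$ as an eigenvalue of $A_c$.
\end{corollary}

\begin{IEEEproof}
The null vectors of $M$ with $z=0$ form a space of dimension
$k-\rank(Q_2^\top X_k)$. By (a), $\rank S_1=m-k+\rank(Q_2^\top X_k)=\rho$.

Let $\mathcal E=\cN(A_c-\lambda I_n)$. The square matrix $T_{k+n_1}-\lambda I$ has
$n_1$ zero rows, and $A_cX_{k+n_1}=X_{k+n_1}T_{k+n_1}$. Hence
$\dim\mathcal E\ge n_1=\min\{a,\rho\}$. Conversely, $x\in\mathcal E$ gives
$A_\lambda x=-BFx$, so $\mathcal E\subseteq\cU$. Also
$\mathcal E\cap\cR(X_k)=\{0\}$, because $A_cX_k=X_kT_k$ and $\lambda$ is not an
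eigenvalue of $T_k$. By \eqref{key}, $I_n-X_kX_k^\top$ maps $\mathcal E$
injectively into $\cR(S_1)$. Thus $\dim\mathcal E\le\rho$, and clearly
$\dim\mathcal E\le a$.
\end{IEEEproof}

\section{Examples}\label{sec4}

Let $e_j$ be the $j$-th column of $I_4$. Both examples use the controllable pair
\[
A=\begin{bmatrix}0&e_3&e_4&0\end{bmatrix},\qquad
B=\begin{bmatrix}e_1&e_2\end{bmatrix},
\]
with $Q_2=[\,e_3\ \ e_4\,]$. For $k=0$ we have $\cV=\cR(B)$, and $\cR(S_1)$ is
spanned by $e_1$ and $\lambda^2e_2+\lambda e_3+e_4$.

\begin{Example}
Take $k=0$ and $\lambda=i$. The vector $e_1\in\cR(S_1)$ is real, so it cannot carry
a conjugate pair. It lies in $\cV$. The vector $(e_4-e_2)+ie_3$ lies outside $\cV$,
and its real and imaginary parts are independent, as the proof of
Theorem~\ref{main} predicts.
\end{Example}

\begin{Example}
Take $\mathfrak L=\{0,0,-1,-1\}$ and assign the double pole $0$ first. Then
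$\cR(X_2)$ is spanned by $e_1$ and $e_4$, so $\rho=3-2=1$. By Corollary~\ref{cor},
the pole $-1$ has geometric multiplicity $1$, although $a=m=2$. The value
$\min\{a,m\}$ is therefore not attained for every controllable system.
\end{Example}

\section{Conclusion}\label{sec5}

For a controllable pair with $B$ of full column rank, the two feasibility theorems
of \cite{GQCX} follow from one matrix identity and one comparison of dimensions. A
vector outside $\cR(X_k)+\cR(B)$ that $A-\lambda I_n$ maps into this subspace yields
the next columns, whether $\lambda$ is real or not. The same description gives the
geometric multiplicity of each repeated real pole. All statements concern exact
arithmetic, and no claim is made about the conditioning of the computed solution.

\end{document}
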